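\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Z}{\mathbf Z}
\newcommand{\K}{\mathbf K_0}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Locality versus Conditioning in Equivalent\\Brownian RKHS Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a grid of $G$ cells, nodal coordinates of the finite Brownian RKHS evaluate a function from two
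parameters, and the energy has condition number $\Theta(G^2)$. Increment coordinates have condition number
one, but an evaluation may read $G/2$ parameters. We determine the whole trade-off. Among all linear
parameterizations with at most $s$ active parameters at each input, overcomplete ones included, the smallest
condition number is $\Theta(G^{4/s})$, with constants independent of both $G$ and $s$. Likewise, the best
spectral approximation of the Brownian covariance by a factor with $r$ nonzeros per row has distortion
$\Theta(G^{4/(r+1)})$. For Brownian-regularized least squares, the lower bound persists for every data set,
even if the coordinates are chosen after seeing the data. Mesh-independent conditioning therefore requires
$\Theta(\log G)$ active parameters. If only the mean number of active parameters is limited, to a value
strictly between $s$ and $s+1$, the optimal exponent becomes $2/(s-1)$. The main proof locates the
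obstruction in the short intervals where one basis function takes over from another.
\end{abstract}

\section{Introduction}

Coordinates on a fixed function space determine both the cost of evaluating a function and the speed of
gradient descent. \citet{source} isolate the second effect in the space of anchored piecewise-linear
functions on $[-A,A]$ with the Brownian energy. For least squares with penalty weight $\rho$, they show that
increment coordinates have condition number at most $1+A/\rho$ on every grid. In nodal and spectral
coordinates the energy has condition number $\Theta(G^2)$. The improvement has a price: a sample involves two
nodal parameters but up to $G/2$ increments. Sparse evaluation is a main attraction of spline layers,
particularly in online learning \citep{hoang}. We ask how much of the improvement can be kept when
evaluation must remain sparse.

Intermediate choices are classical. The Faber--Schauder system, which underlies the L\'evy--Ciesielski
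construction \citep{ciesielski}, is orthonormal for the energy and has logarithmic overlap. \citet{kelner}
use the corresponding Haar factorization of the random-walk covariance to precondition sparse regression.
Hierarchical bases and multilevel frames \citep{yserentant,bpx} allow fewer levels with larger refinement
ratios, and piecewise-constant coarse functions appear in \citet{nicolaides}. Our upper bounds combine these
known devices. The difficulty is to exclude every other system of functions.

The lower bounds we know of address narrower classes or different quantities. Optimal diagonal scaling is
understood \citep{forsythe,sluis}, which settles the case of one nonzero per row. \citet{greenbaum} and
\citet{kolotilina} optimize preconditioners within a prescribed sparsity pattern, and \citet{brenner} proves
sharpness for specified two-level Schwarz methods. The impossibility theorem of \citet{kelner} for arbitrary
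preconditioners concerns sample complexity on graphs of large treewidth, whereas our graph is a path. Lower
bounds for prefix sums concern update and query time \citep{patrascu}, storage redundancy \citep{viola}, or
mixed factorization norms \citep{lin}. To our knowledge, the best condition number over all patterns with
$r$ nonzeros per row was not known for any fixed $r\ge2$.

We prove the following:
\begin{enumerate}
\item the optimal condition number with $s$ active parameters is $\Theta(G^{4/s})$, uniformly in $s\ge2$, and
allowing arbitrarily many parameters or disconnected supports gains only a constant factor;
\item the same exponent governs regularized least squares for every data set, so the bound $1+A/\rho$
requires logarithmically many active parameters; and
\item under a constraint on the mean number of active parameters the sharp exponent is different, and for
large $s$ it is about half as large.
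\end{enumerate}
The appendix contains all proofs, and Table~\ref{tab:summary} places the results beside the standard
coordinates.

\section{Notation and Preliminaries}

We use the model of \citet{source}. Let $G=2m$ and $h=A/m$, and divide $[-A,A]$ into $G$ cells of length $h$.
The space $\mathcal H_h^0$ consists of the continuous functions that are affine on each cell and vanish at
$0$. Its norm is given by
\[
\|f\|_{B,h}^2=\int_{-A}^A f'(x)^2\,dx=\widetilde{\mathbf v}^\top\K\widetilde{\mathbf v},
\]
where $\widetilde{\mathbf v}\in\R^G$ lists the values of $f$ at the nonzero nodes. The matrix $\K^{-1}$ is the
covariance of two-sided Brownian motion at those nodes. Given samples $(x_i,y_i)\in[-A,A]\times\R$ and
$\rho>0$, let $\mathbf H$ be the nodal Hessian of
\begin{equation}\label{eq:ls}
\frac1{2n}\sum_{i=1}^n\bigl(f(x_i)-y_i\bigr)^2+\frac\rho2\|f\|_{B,h}^2 .
\end{equation}
Since $f(x)^2\le A\|f\|_{B,h}^2$, we have
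\begin{equation}\label{eq:sandwich}
\rho\K\preceq\mathbf H\preceq(\rho+A)\K .
\end{equation}
For a positive semidefinite matrix, $\kappa_+$ denotes the largest eigenvalue divided by the smallest nonzero
one. This ratio governs the worst-case rate of fixed-step gradient descent on the corresponding quadratic.

\section{Local Coordinate Representations}

\begin{definition}[Parameterization]
A parameterization is a finite spanning family $z_1,\dots,z_N$ of $\mathcal H_h^0$, representing
$f_{\boldsymbol\theta}=\sum_j\theta_jz_j$. We identify it with the matrix $\Z\in\R^{G\times N}$ of nodal values
and write $\kappa(\Z)=\kappa_+(\Z^\top\K\Z)$.
\end{definition}

\begin{definition}[Locality]
Let $N_{\Z}(x)=\#\{j:z_j(x)\ne0\}$. The locality, row sparsity and mean locality of $\Z$ are
\[
\loc(\Z)=\max_{x\in[-A,A]}N_{\Z}(x),\qquad
\row(\Z)=\max_{x\text{ a node}}N_{\Z}(x),\qquad
\overline{\loc}(\Z)=\frac1{2A}\int_{-A}^AN_{\Z}(x)\,dx .
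\]
\end{definition}

Thus $N_{\Z}(x)$ counts the parameters read by a prediction at $x$. It also bounds the number of nonzeros in
the gradient of that sample's loss. We assume nothing about the signs, supports or nesting of the $z_j$, and
$N$ is unrestricted.

\begin{table}[ht]
\centering
\caption{Locality and conditioning of the Brownian energy. The last three rows are proved here.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Parameterization & Active parameters & Condition number\\
\midrule
Nodal & $\loc\le2$ & $\Theta(G^2)$\\
Block DCT-VIII & $\loc=G/2$ & $\Theta(G^2)$\\
Increment & $\loc=G/2$ & $1$\\
Faber--Schauder & $\loc\le\lceil\log_2G\rceil$ & $1$\\
\midrule
Optimal (Theorem~\ref{thm:main}) & $\loc\le s$ & $\Theta(G^{4/s})$\\
Optimal (Theorem~\ref{thm:main}) & $\row\le r$ & $\Theta(G^{4/(r+1)})$\\
Optimal (Theorem~\ref{thm:mean}) & $\overline{\loc}\le\sigma$, $s<\sigma<s+1$ & $\Theta_\sigma(G^{2/(s-1)})$\\
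\bottomrule
\end{tabular}
\end{table}

\section{Locality and Conditioning}

\subsection{Worst-Case Locality}

\begin{theorem}[Sharp locality--conditioning law]\label{thm:main}
Let $G\ge2$ be even and let $s\ge2$ be an integer.
\begin{enumerate}[(i)]
\item Every parameterization with $\loc(\Z)\le s$ or $\row(\Z)\le s-1$ satisfies
$\kappa(\Z)\ge10^{-12}\,G^{4/s}$.
\item There is a basis with $\loc(\Z)\le s$, $\row(\Z)\le s-1$ and $\kappa(\Z)\le448\,G^{4/s}$.
\end{enumerate}
\end{theorem}

Two, three, four and five active parameters thus give the orders $G^2$, $G^{4/3}$, $G$ and $G^{4/5}$. Because
the constants are absolute, $s$ may also grow with $G$.

The nonzero eigenvalues of $\Z^\top\K\Z$ are the eigenvalues of $\K^{1/2}\Z\Z^\top\K^{1/2}$. The row-sparse
case can therefore be restated as follows.

\begin{corollary}[Sparse factors of the Brownian covariance]
Let $r\ge1$. The infimum of the numbers $\kappa$ for which some real matrix $\Z$ with at most $r$ nonzeros per
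row satisfies $\kappa^{-1}\K^{-1}\preceq\Z\Z^\top\preceq\K^{-1}$ lies between $10^{-12}G^{4/(r+1)}$ and
$448\,G^{4/(r+1)}$.
\end{corollary}

We outline the lower bound. Put $q\approx\kappa^{1/4}$. We show by induction that an interval on which only
$t$ of the $s$ slots remain available has $O(q^t)$ cells. Suppose a function that stays away from zero has a
low-energy expansion there. Then at most two terms are large at any point, so the interval is covered by a
chain of terms, each handing over to the next. Choose two consecutive hand-offs, and expand a test function
that equals $+1$ on the first and $-1$ on the second. Inside a hand-off only $t-2$ slots remain, and by
induction they cannot correct a discrepancy cheaply. The term common to both hand-offs must then have a
coefficient that is both positive and negative. A leverage-score argument removes the occupied slots without
accumulating a loss, which makes the constants independent of $s$.

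\subsection{Mean Locality}

Hand-offs can occupy a small fraction of the domain. The next theorem shows that relaxing the constraint on
such a fraction changes the exponent for every $s\ge3$.

\begin{theorem}[Sharp law for mean locality]\label{thm:mean}
Let $s\ge2$ be an integer and let $s<\sigma<s+1$. There are $c_\sigma,C_\sigma>0$ such that, for all even $G$,
\[
c_\sigma G^{2/(s-1)}\le\inf\bigl\{\kappa(\Z):\overline{\loc}(\Z)\le\sigma\bigr\}\le C_\sigma G^{2/(s-1)} .
\]
\end{theorem}

For example, condition number $O(G^{1/2})$ requires eight active parameters at some input, but it can be
attained with $5.01$ on average.

\section{Consequences for Optimizers}

In the parameterization $\Z$, the objective \eqref{eq:ls} has Hessian $\Z^\top\mathbf H\Z$.

\begin{theorem}[Least squares, for every data set]\label{thm:ls}
Fix any samples, $\rho>0$ and an integer $s\ge2$. If $\loc(\Z)\le s$ or $\row(\Z)\le s-1$, then
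\[
\kappa_+(\Z^\top\mathbf H\Z)\ge10^{-12}\left(\frac{G^2}{1+A/\rho}\right)^{2/s}.
\]
Here $\Z$ may depend on the samples and on $\rho$. The data-independent basis of
Theorem~\ref{thm:main}(ii) satisfies $\kappa_+(\Z^\top\mathbf H\Z)\le448(1+A/\rho)G^{4/s}$.
\end{theorem}

Taking logarithms gives the cost of mesh independence.

\begin{corollary}[Locality needed for the increment bound]
If $\loc(\Z)\le s$ with $s\ge2$, and $\kappa_+(\Z^\top\mathbf H\Z)\le1+A/\rho$ for even one data set, then
\[
s\ge\frac{4\log G-2\log(1+A/\rho)}{\log\bigl(10^{12}(1+A/\rho)\bigr)} .
\]
\end{corollary}

By \eqref{eq:sandwich}, the Faber--Schauder basis satisfies the bound $1+A/\rho$ for all data. For fixed $A$
and $\rho$, the least locality compatible with that bound is therefore $\Theta(\log G)$.

\begin{remark}
Fixed per-parameter learning rates rescale the columns of $\Z$ and do not change locality, so the lower bounds
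cover them. Nonlinear coordinates are covered at regular minimizers. Let
$\widetilde{\mathbf v}=\Phi(\boldsymbol\theta)$ with $\Phi$ of class $C^2$, and let each nodal value depend on at
most $s-1$ parameters. If $\Phi(\boldsymbol\theta_*)$ minimizes \eqref{eq:ls} and
$\Z=D\Phi(\boldsymbol\theta_*)$ is surjective, the Hessian at $\boldsymbol\theta_*$ is $\Z^\top\mathbf H\Z$ and
Theorem~\ref{thm:ls} applies.
\end{remark}

\section{Conclusion}

No parameterization of the finite Brownian RKHS combines the bounded evaluation cost of nodal coordinates
with the mesh-independent conditioning of increments. With $s$ active parameters, the best condition number
has order $G^{4/s}$. Hierarchical bases attain it, with one aggregation step when $s$ is odd. Limiting only
the mean number of active parameters leads to the exponent $2/(s-1)$.

\paragraph{Limitations.}
The constant $10^{-12}$ is not optimized, so the lower bounds identify growth rates and are not numerically
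informative on practical grids. We do not claim that the dependence on $A/\rho$ in Theorem~\ref{thm:ls} is
sharp, and Theorem~\ref{thm:mean} leaves integer $\sigma$ open. The proofs use a uniform one-dimensional grid.
They bound condition numbers, and give no running-time bound for Adam or for direct solvers.

\appendix

\section{Additional Notation}\label{app:notation}

Rescaling the variable multiplies all energies by the same factor, so we work on an interval $[0,M]$ with unit
cells. All functions are continuous and affine on each cell. A \emph{grid interval} is a closed subinterval
of positive length with integer endpoints. For any interval $W$, put $E_W(f)=\int_W(f')^2$, and write
$E=E_{[0,M]}$. We repeatedly use
\begin{equation}\label{eq:cs}
|f(x)-f(y)|^2\le(y-x)\,E_{[x,y]}(f),\qquad x<y .
\end{equation}
Let $V$ be the space of functions vanishing at $0$ and $M$, with the energy inner product.

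\paragraph{Interval systems.}
An \emph{atom} is a function whose nonzero nodal values occupy a single nonempty run of consecutive nodes. Its
closed support is a grid interval. The atom is nonzero at every interior node of that interval, and it
vanishes at each endpoint lying in $(0,M)$.

An \emph{interval system with constant $\Gamma\ge1$} is a finite family of atoms $z_j$, with supports $I_j$,
together with linear functionals $a_j$ on $V$ such that
\begin{equation}\label{eq:stable}
v=\sum_ja_j(v)z_j,\qquad\sum_jE\bigl(a_j(v)z_j\bigr)\le\Gamma E(v)\qquad(v\in V).
\end{equation}
This is the stable-splitting condition of subspace correction theory \citep{xu}. The system is
\emph{$s$-local} if at least one of the following holds:
\begin{enumerate}[(a)]
\item every cell lies in at most $s$ supports;
\item at every node, at most $s-1$ atoms are nonzero.
\end{enumerate}

\paragraph{Pairs and expansions.}
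A \emph{pair} $(S,J)$ consists of a set $S$ of atom indices and a grid interval $J$ with $J\subset I_j$ for
all $j\in S$. Its \emph{level} is $s-|S|$. An \emph{$S$-expansion} is a family $F=(f_j)_{j\notin S}$ with
$f_j\in\R z_j$; it does not use the atoms of $S$. Its \emph{sum} is $\sum_jf_j$, and its cost on $W$ is
\[
\cost_W(F)=\sum_{j\notin S}E_W(f_j).
\]

\paragraph{Leverage.}
Let $X,Y\subset V$ be orthogonal subspaces. Inside $X\oplus Y$, let $P_X$ be the orthogonal projection onto
$X$, and let $\Pi$ be the orthogonal projection onto the orthogonal complement of
$\{v:a_j(v)=0\text{ for all }j\in S\}$. Put $\tau_S(X,Y)=\tr(P_X\Pi)$, a block version of the usual leverage
score. For a grid interval $J$, define
\[
X_J=\{v\in V:v=0\text{ outside }J\},\qquad Y_J=\{v\in V:v=0\text{ on }J\},\qquad
\tau(S,J)=\tau_S(X_J,Y_J).
\]
A pair is \emph{free} if $\tau(S,J)\le1/2$. The pair $(\emptyset,[0,M])$ is free and has level $s$.

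\section{Proofs}

The lower bounds in Theorems~\ref{thm:main} and~\ref{thm:ls} follow from one proposition. The three auxiliary
lemmas used below are proved independently in Appendix~\ref{app:lemmas}.

\begin{proposition}\label{prop:length}
Let $s\ge2$. If $[0,M]$ carries an $s$-local interval system with constant $\Gamma$, then $M<2q^s$, where
$q=\lceil400\,\Gamma^{1/4}\rceil$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:length}}

Put $\eps=10^{-5}$, and note that $q\ge400$ and $q^4>10^{10}\Gamma$. We prove the following by induction on
$t\le s$, the first statement for $t\ge0$ and the other two for $t\ge2$.
\begin{itemize}
\item[$(\mathrm L_t)$] Every free pair $(S,J)$ of level $t$ has $|J|<2q^t$.
\item[$(\mathrm C_t)$] Let $(S,J)$ be a free pair of level $t$ with $|J|=28q^{t-1}$. Every $S$-expansion $F$
whose sum is at least $1$ on $J$ has $\cost_J(F)\ge\eps q^{3-t}$.
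\item[$(\mathrm D_t)$] Let $(S,J)$ be a pair of level $t$ with $\tau(S,J)\le5/2$, and let $W\subset J$ be a
closed interval with $|W|\ge336q^{t-1}$. Every $S$-expansion $F$ whose sum has absolute value at least $1$ on
$W$ has $\cost_W(F)\ge\frac{\eps}{56}q^{4-2t}|W|$.
\end{itemize}
The proposition is $(\mathrm L_s)$ applied to $(\emptyset,[0,M])$. Lemma~\ref{lem:base}(i) gives
$(\mathrm L_0)$ and $(\mathrm L_1)$.

\paragraph{Step 1: $(\mathrm C_t)$ implies $(\mathrm D_t)$.}
The sum is continuous, so after a change of sign it is at least $1$ on $W$. Put $\ell=28q^{t-1}$. The interval
$W$ contains at least $|W|/\ell-2$ grid intervals of length $\ell$ with disjoint interiors. By
Lemma~\ref{lem:lev}(i), all but at most four of them form free pairs with $S$. Since $|W|\ge12\ell$, this
leaves at least $|W|/(2\ell)$ intervals. Apply $(\mathrm C_t)$ to each and add the costs.

\paragraph{Step 2: $(\mathrm D_t)$ implies $(\mathrm L_t)$.}
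Suppose a free pair of level $t$ has $|J|\ge2q^t$. Shrinking $J$ preserves freeness by
Lemma~\ref{lem:lev}(i), so assume $|J|=2q^t$. Let $v\in X_J$ be the symmetric tent of height $2$. It has
$E(v)=8q^{-t}$, and $v\ge1$ on an interval of length $q^t\ge336q^{t-1}$. By Lemma~\ref{lem:lev}(iii) and
$(\mathrm D_t)$,
\[
\frac{\eps}{56}\,q^{4-t}\le16\,\Gamma q^{-t}.
\]
Hence $q^4<10^8\Gamma$, a contradiction.

\medskip
It remains to prove $(\mathrm C_t)$ for $t\ge2$, assuming the statements at all lower levels. Fix $(S,J)$ and
$F=(f_j)$ as in $(\mathrm C_t)$, and suppose that
\begin{equation}\label{eq:cheap}
\cost_J(F)<\eps q^{3-t}.
\end{equation}
In Steps 3--7, ``atom'' means an atom outside $S$.

\paragraph{Step 3: overlaps are short.}
Take $k$ distinct atoms, $1\le k\le t$, and let $O$ be the intersection of their supports with $J$. If
$|O|>0$, adding them to $S$ gives a pair $(S',O)$ of level $t-k$. Lemma~\ref{lem:lev}(i) and (ii) give
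$\tau(S',O)\le k+1/2$. Among any $2k+1$ grid subintervals of $O$ with disjoint interiors, one therefore forms a
free pair with $S'$. By $(\mathrm L_{t-k})$,
\begin{equation}\label{eq:overlap}
|O|<(2k+1)\cdot2q^{t-k}\le6k\,q^{t-k}.
\end{equation}
When $k=t-1$, the same argument with Lemma~\ref{lem:base}(i) gives
\begin{equation}\label{eq:overlap1}
|O|<3(2t-1).
\end{equation}

Remove a margin of length $6q^{t-1}$ from each end of $J$, leaving an interval $J'$ of length $16q^{t-1}$. By
\eqref{eq:overlap} with $k=1$, an atom that is nonzero somewhere on $J'$ has its support in the interior of $J$.
It therefore vanishes at both endpoints of its support. By Lemma~\ref{lem:base}(ii), at most $2t$ atoms are
nonzero at any point of $J'$.

This settles $t=2$. At a node $x\in J'$, at most four atoms are nonzero, and by \eqref{eq:overlap1} each
vanishes somewhere in $[x,x+8]$. Then \eqref{eq:cs} and Cauchy--Schwarz give $1\le32\cost_{[x,x+8]}(F)$.
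Dividing $J'$ into $2q$ intervals of length $8$ yields $\cost_J(F)\ge q/16$, contrary to \eqref{eq:cheap}.
Assume from now on that $t\ge3$.

\paragraph{Step 4: at most two terms are large at any point.}
Fix $x\in J'$. List the atoms that are nonzero at $x$ as $j_1,j_2,\dots$, so that the right endpoints of their
supports are $x+d_1\ge x+d_2\ge\cdots$. The first $k$ supports all contain $[x,x+d_k]$. By \eqref{eq:overlap},
$d_k\le6kq^{t-k}$ for $k\le t$, and hence $d_k\le6t$ for $t<k\le2t$. Since $q\ge400$,
\[
\sum_{k\ge3}d_k\le19q^{t-3}+6t^2\le73q^{t-3}.
\]
As $f_{j_k}(x+d_k)=0$, inequalities \eqref{eq:cs} and \eqref{eq:cheap} give
\begin{equation}\label{eq:tail}
\sum_{k\ge3}|f_{j_k}(x)|\le\Bigl(\sum_{k\ge3}d_k\Bigr)^{1/2}\cost_J(F)^{1/2}\le\sqrt{73\eps}<\frac1{12}.
\end{equation}

Call $j$ \emph{large} at $x$ if $|f_j(x)|>1/12$. By \eqref{eq:tail}, only $j_1$ and $j_2$ can be large. At least
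one is, because the sum of $F$ is at least $1$. If $j$ is the only large atom, we say that $j$ \emph{owns} $x$.
In that case \eqref{eq:tail} gives
\begin{equation}\label{eq:owner}
f_j(x)\ge\frac56,\qquad|f_i(x)|\le\frac1{12}\quad(i\ne j).
\end{equation}

\paragraph{Step 5: hand-offs.}
The points owned by $j$ form the closed set $\{x\in J':|f_i(x)|\le1/12\text{ for all }i\ne j\}$. At an unowned
point exactly two atoms are large. Being large is an open condition, so these two atoms stay the same along
any interval of unowned points. By \eqref{eq:overlap}, such an interval has length less than $12q^{t-2}$.

A \emph{hand-off} is a closed interval $H\subset J'$ whose endpoints have different owners and whose interior
is unowned. Distinct hand-offs have disjoint interiors. There is a hand-off between any two points $x<x'$ with
different owners. Indeed, if $i$ owns $x$, take the first later point owned by another atom, and the last
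point before it owned by $i$.

Let $i$ and $j$ own the endpoints of a hand-off $H$. By continuity they are the two large atoms in its
interior, so $H\subset I_i\cap I_j$. By \eqref{eq:owner}, each of $f_i,f_j$ changes by at least $3/4$ across
$H$. With \eqref{eq:cs}, this gives
\begin{equation}\label{eq:handoff}
|H|<12q^{t-2},\qquad\cost_H(F)\ge\frac1{|H|}.
\end{equation}
In particular, there are finitely many hand-offs.

Every closed subinterval of $J'$ of length $7q^{t-1}$ contains a hand-off. Its first and last segments of
length $q^{t-1}/2\ge12q^{t-2}$ contain owned points. These are at least $6q^{t-1}$ apart, so their owners
differ by \eqref{eq:overlap}.

This settles $t=3$: by \eqref{eq:overlap1} a hand-off has length less than $15$, so $\cost_J(F)>1/15$, contrary
to \eqref{eq:cheap}. Assume from now on that $t\ge4$.

\paragraph{Step 6: two cheap hand-offs far apart.}
List the hand-offs from left to right as $H_1,H_2,\dots$. Put $e_k=\cost_{H_k}(F)$, and let $b_k$ be the
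distance from $H_k$ to $H_{k+1}$. By Step 5, the first and last hand-offs are at distance at least $2q^{t-1}$.
By \eqref{eq:handoff} and \eqref{eq:cheap},
\[
\sum_k|H_k|\le\sum_k|H_k|^2e_k\le144\,\eps q^{t-1}\le q^{t-1}.
\]
Thus $\sum_kb_k\ge q^{t-1}$, while $\sum_k(e_k+e_{k+1})\le2\eps q^{3-t}$. For some $k$, the numbers $b=b_k$ and
$e=e_k+e_{k+1}$ therefore satisfy
\begin{equation}\label{eq:choice}
\frac be\ge\frac{q^{2t-4}}{2\eps},\qquad\frac{q^{2-t}}{12}\le e\le\eps q^{3-t}.
\end{equation}
These inequalities imply $b\ge4$.

Let $p'$ be the right endpoint of $H_k$ and $p''$ the left endpoint of $H_{k+1}$. No hand-off lies between
them, so they have the same owner, say $w$. By \eqref{eq:overlap}, $b<6q^{t-1}$.

Define $v\in X_J$ as follows. It equals $1$ on the part of $J'$ to the left of $\lceil p'\rceil$, and $-1$ on
the part of $J'$ to the right of $\lfloor p''\rfloor$. It is affine between these two nodes and on each margin.
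Then $v=1$ on $H_k$, $v=-1$ on $H_{k+1}$, and
\[
E(v)\le\frac2{6q^{t-1}}+\frac4{b-2}\le\frac{10}b .
\]
By Lemma~\ref{lem:lev}(iii), there is an $S$-expansion $(v_j)$ with
\begin{equation}\label{eq:test}
\sum_jv_j=v\ \text{ on }J,\qquad\sum_jE(v_j)\le\frac{20\,\Gamma}{b}.
\end{equation}
Whenever $f_j\ne0$, write $v_j=c_jf_j$ with $c_j\in\R$.

\paragraph{Step 7: the coefficient $c_w$ has both signs.}
Write $H_k=[p,p']$ and let $i$ own $p$. Put
\[
r=\frac1{144e},\qquad W=[p,p+r],\qquad W'=[p'-r,p'].
\]
Both windows lie in $H_k$, since $e\ge1/|H_k|$. By \eqref{eq:choice},
$r\ge q^{t-3}/(144\eps)\ge336q^{t-3}$.

The pair $(S\cup\{i,w\},\,J\cap I_i\cap I_w)$ has level $t-2\ge2$, and its leverage is at most $5/2$ by
Lemma~\ref{lem:lev}. On $J$, the function $g=v-v_i-v_w$ is the sum of an $(S\cup\{i,w\})$-expansion. If
$|g|\ge1/2$ throughout $W$, we may apply $(\mathrm D_{t-2})$ to twice that expansion. With \eqref{eq:test} and
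\eqref{eq:choice}, this gives
\[
\frac{20\,\Gamma}b\ge\frac14\cdot\frac{\eps}{56}\,q^{8-2t}\cdot\frac1{144e}\ge\frac{q^4}{64512\,b},
\]
which contradicts $q^4>10^{10}\Gamma$. The same argument applies to $W'$. Hence there are $y\in W$ and $y'\in W'$
at which $|g|<1/2$. Since $v=1$ on $H_k$, the numbers
\[
u=c_if_i(y)+c_wf_w(y),\qquad u'=c_if_i(y')+c_wf_w(y')
\]
both lie in $(1/2,3/2)$.

By \eqref{eq:cs}, $f_i$ and $f_w$ vary by at most $\sqrt{re}=1/12$ on each window. Together with
\eqref{eq:owner}, this gives
\[
f_i(y),\,f_w(y')\ge\frac34,\qquad|f_w(y)|,\,|f_i(y')|\le\frac16 .
\]
Solving the two linear equations, we obtain
\[
c_w=\frac{f_i(y)\,u'-f_i(y')\,u}{f_i(y)f_w(y')-f_w(y)f_i(y')}>0,
\]
because the numerator exceeds $\frac38-\frac14$ and the denominator is at least $\frac9{16}-\frac1{36}$.

The atom $w$ also owns an endpoint of $H_{k+1}$. That hand-off has cost at most $e$, and $-v=1$ on it. The same
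argument, with left and right exchanged and $(v_j)$ replaced by $(-v_j)$, gives $-c_w>0$. This contradiction
refutes \eqref{eq:cheap}, proves $(\mathrm C_t)$, and completes the induction.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (i).}
Apply Lemma~\ref{lem:reduce} with $Q=\|\cdot\|_{B,h}^2$, $J_0=[0,A]$ and $\gamma=1$. This gives an $s$-local
system on $[0,m]$ with $\Gamma=\kappa(\Z)$. Proposition~\ref{prop:length} yields
$G/4<(401\,\Gamma^{1/4})^s$. Since $4^{4/s}\le16$ and $16\cdot401^4<10^{12}$, the claim follows.

\paragraph{Part (ii).}
We construct a basis for the functions on $[0,m]$ that vanish at $0$, and reflect it to the other half. The two
halves are orthogonal. Put $b=\lceil m^{2/s}\rceil$ and $L=\lfloor s/2\rfloor$. Let $k_0=b$ if $s$ is even and
$k_0=\lceil b^{3/2}\rceil$ if $s$ is odd, so that $k_0b^{L-1}\ge m$.

At stage $1$, divide $[0,m]$ into $\min(m,k_0)$ grid intervals whose lengths differ by at most one. At each of
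the stages $2,\dots,L$, divide every current interval $J$ in the same way into $\min(|J|,b)$ parts. After stage
$L$, all parts are single cells.

Each division defines a \emph{block}: the functions that are affine on its parts and vanish outside the divided
interval and at its endpoints. At stage $1$ we leave the value at $m$ free. Functions from earlier stages are
affine on the interval of a later block, and blocks of the same stage occupy intervals with disjoint
interiors. The blocks are therefore mutually orthogonal for the energy. Each node $1,\dots,m$ contributes one
dimension, so together they span the space.

Consider a block with $k$ parts, the shortest of length $w$. Write its values at the division points as
$\sqrt w\,y_0,\dots,\sqrt w\,y_k$, where $y_0=0$. All parts have length in $[w,2w]$, so
\[
\tfrac12\Delta(y)\le E\le\Delta(y),\qquad\text{where }\ \Delta(y):=\sum_i(y_i-y_{i-1})^2\le4\|y\|_2^2 .
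\]
In every block except the first block for odd $s$, take the free values $y_i$ as parameters. Here $k\le b$,
so $\|y\|_2^2\le b^2\Delta(y)$. At most two of these parameters are active at any point, and at most one at a
division point.

In the first block for odd $s$, split $1,\dots,k$ into consecutive groups of size $b$, the last possibly
smaller. In each group, use as parameters the value $y_l$ at its first index $l$ and the differences $y_i-y_l$
at its other indices. Let $\boldsymbol\theta$ collect these parameters. Writing $y$ as a groupwise constant
sequence plus the differences gives $\Delta(y)\le8\|\boldsymbol\theta\|_2^2$. Conversely, $y_l^2\le k\Delta(y)$,
and the squared differences sum to at most $b^2\Delta(y)$. Since $k\le2b^{3/2}$,
\[
\|\boldsymbol\theta\|_2^2\le\bigl(\lceil k/b\rceil k+b^2\bigr)\Delta(y)\le7b^2\Delta(y).
\]
Each $y_i$ involves at most two parameters. Two consecutive values involve at most three, because either they
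share a group or the second one starts a new group.

All eigenvalues of the energy in these coordinates lie in $[1/(14b^2),8]$. Hence
$\kappa(\Z)\le112b^2\le448\,G^{4/s}$. Adding over the stages gives locality at most $2L$ for even $s$ and $2L+1$
for odd $s$. At a node, the stage in which it becomes a division point contributes one less, so
$\row(\Z)\le s-1$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:mean}}

\paragraph{Lower bound.}
On one half of $[-A,A]$, the mean of $N_{\Z}$ is at most $\sigma$. Lemma~\ref{lem:reduce} gives an interval
system on that half, with $M=m$ and $\Gamma=\kappa(\Z)$. Call a cell \emph{light} if it lies in at most $s$
supports, and let $\nu(J)$ count the light cells of $J$. Markov's inequality gives
$\nu([0,m])\ge(1-\frac{\sigma}{s+1})m$. It thus suffices to prove the following for $1\le t\le s$ and
$0<\alpha\le1$:
\begin{equation}\label{eq:meanclaim}
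\text{every pair $(S,J)$ of level $t$ with $\nu(J)\ge\alpha|J|$ has }|J|\le B(t,\alpha)\,\Gamma^{(t-1)/2},
\end{equation}
where $B(t,\alpha)$ depends only on $s,t,\alpha$.

At each level it is enough to treat free pairs. Indeed, if $\nu(J)<2s$, then $|J|<2s/\alpha$. Otherwise divide
$J$ into $2s$ grid intervals, each with at least $\nu(J)/(4s)$ light cells. Since $\tau(S,J)\le|S|\le s$, one of
them forms a free pair with $S$. It has length at least $\alpha|J|/(4s)$ and light fraction at least
$\alpha/(4s)$.

Let $(S,J)$ be free of level $1$. By Lemma~\ref{lem:lev}(iii), the restrictions of $X_J$ to a light cell of $J$
span at most one dimension. Such a cell must touch an endpoint of $J$. Thus $\nu(J)\le2$ and $|J|\le2/\alpha$.

Now let $(S,J)$ be free of level $t\ge2$, and put
\[
\ell=\bigl\lfloor4\alpha^{-1}B(t-1,\alpha/4)\,\Gamma^{(t-2)/2}\bigr\rfloor+1 .
\]
We may assume $|J|\ge32\ell/\alpha$. Let $v\in X_J$ equal $1$ except on two end segments of length
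$\lfloor\alpha|J|/8\rfloor$, where it is affine. Then $E(v)\le32/(\alpha|J|)$. By Lemma~\ref{lem:lev}(iii), $v$
agrees on $J$ with the sum of an $S$-expansion $F$ of cost at most $64\Gamma/(\alpha|J|)$.

Divide the interval $\{v=1\}$ into pieces of length $\ell$, discarding the remainder. The pieces contain at least
$\alpha|J|/2$ light cells in total. Hence at least $\alpha|J|/(4\ell)$ pieces contain at least $\alpha\ell/4$
light cells each. In such a piece $P$, let $x$ be the left endpoint of the first light cell, and put
$P'=P\cap[x,\infty)$. Then $\nu(P')\ge\alpha|P'|/4$ and $|P'|\ge\alpha\ell/4$. By \eqref{eq:meanclaim} at level
$t-1$, no support outside $S$ contains $P'$.

The atoms outside $S$ that are nonzero at $x$ have the light cell $[x,x+1]$ in their supports, so there are at
most $t$ of them. Each vanishes somewhere in $P'$. By \eqref{eq:cs}, $1\le t\ell\cost_P(F)$. Summing over the
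pieces gives
\[
\frac{\alpha|J|}{4t\ell^2}\le\frac{64\,\Gamma}{\alpha|J|},\qquad\text{so}\qquad
|J|\le\frac{16\,\ell\sqrt{t\Gamma}}{\alpha}.
\]
This proves \eqref{eq:meanclaim}.

\paragraph{Upper bound.}
We use a multilevel frame in the manner of \citet{bpx}, with the transitions squeezed into a small part of each
coarse cell. Put
\[
L=s-1,\qquad\eta=\frac{\sigma-s}{2^{L+1}s},\qquad b=\lceil m^{1/L}\rceil,\qquad r=\lceil\eta b\rceil,\qquad M=b^L .
\]
Then $m\le M\le2^Lm$. If $b<1/\eta$, then $G$ is bounded in terms of $\sigma$ and nodal coordinates suffice. We
may therefore assume $r\le2\eta b$.

For a finite sequence $u$ with $u_0=0$, define its refinement by
\[
(Pu)_{bi+j}=u_i+\min(j/r,1)\,(u_{i+1}-u_i),\qquad0\le j\le b .
\]
With $\Delta$ as in the preceding proof, $\Delta(Pu)=\Delta(u)/r$. The parameters are sequences $\theta^{(k)}$
indexed by $0,\dots,b^{L-k}$, with $\theta^{(k)}_0=0$, for $0\le k<L$. They represent the function on $[0,M]$ with
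nodal values $\sum_kr^{k/2}P^k\theta^{(k)}$. Its energy is at most $4L\|\boldsymbol\theta\|_2^2$.

Given $v$ with $v(0)=0$, put $v^{(k)}_i=v(ib^k)$. Define $d^{(k)}=v^{(k)}-Pv^{(k+1)}$ for $k<L-1$, and
$d^{(L-1)}=v^{(L-1)}$. Then $v^{(0)}=\sum_kP^kd^{(k)}$. Each entry of $d^{(k)}$ is bounded by the oscillation of
$v^{(k)}$ over the corresponding block of $b$ steps. Hence
\[
\|d^{(k)}\|_2^2\le b^2\Delta(v^{(k)})\le b^{k+2}E(v).
\]
So $\theta^{(k)}=r^{-k/2}d^{(k)}$ represents $v$ with $\|\boldsymbol\theta\|_2^2\le L\eta^{-L}b^2E(v)$.

Both estimates survive restriction to $[0,m]$: restriction lowers energy, and a function on $[0,m]$ extends by a
constant without changing its energy. After reflection to the other half,
$\kappa(\Z)\le4L^2\eta^{-L}b^2\le C_\sigma G^{2/(s-1)}$.

On any cell, at most two parameters of each level are active. For $k\ge1$, the sequence $Pu$ is constant on the
last $b-r$ steps of each block. Hence at most one parameter of level $k$ is active, except on at most
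$Mr/b\le2^{L+1}\eta m$ cells. It follows that
$\overline{\loc}(\Z)\le2+(L-1)(1+2^{L+1}\eta)\le\sigma$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ls}}

The upper bound follows from \eqref{eq:sandwich} and Theorem~\ref{thm:main}(ii). For the lower bound, put
\[
\kappa=\kappa_+(\Z^\top\mathbf H\Z),\qquad k=\bigl\lceil\sqrt{A/\rho}\,\bigr\rceil,\qquad
M=\lfloor m/k\rfloor,\qquad q=\bigl\lceil400(9\kappa/8)^{1/4}\bigr\rceil .
\]
We claim that $M<2q^s$. This is clear if $M=0$. Otherwise choose $k$ intervals of $M$ cells on each side of the
anchor, with disjoint interiors. One of them, $J_0$, has at most $n/(2k)$ samples in its interior. If $v$
vanishes outside the interior of $J_0$, then
$v(x)^2\le\frac{Mh}4\|v\|_{B,h}^2\le\frac A{4k}\|v\|_{B,h}^2$. The form
\[
Q(f)=\|f\|_{B,h}^2+\frac1{\rho n}\sum_{i=1}^nf(x_i)^2,
\]
whose nodal matrix is $\mathbf H/\rho$, therefore satisfies $Q(v)\le\frac98\|v\|_{B,h}^2$ for such $v$. The claim
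follows from Lemma~\ref{lem:reduce} and Proposition~\ref{prop:length}.

Now $m/k<M+1\le2q^s$ and $k^2\le2(1+A/\rho)$. Hence
\[
\frac98\cdot401^4\,\kappa\ge q^4>\left(\frac{G^2}{16k^2}\right)^{2/s}
\ge\frac1{32}\left(\frac{G^2}{1+A/\rho}\right)^{2/s}.
\]
Since $36\cdot401^4<10^{12}$, the theorem follows.\hfill$\square$

\section{Internal Lemmas}\label{app:lemmas}

\begin{lemma}[Reduction to interval systems]\label{lem:reduce}
Let $Q\ge\|\cdot\|_{B,h}^2$ be a quadratic form on $\mathcal H_h^0$. Let $J_0$ be an interval of $M\ge1$ cells on
one side of the anchor, and let $\gamma\ge1$. Suppose that $Q(v)\le\gamma\|v\|_{B,h}^2$ for all $v$ that vanish
outside $J_0$ and at both its endpoints. Given $\Z$, let $\kappa$ be the value of $\kappa_+$ for the form
$\boldsymbol\theta\mapsto Q(f_{\boldsymbol\theta})$.

Then $J_0$, rescaled to $[0,M]$, carries an interval system with constant $\gamma\kappa$. At a node $x$, exactly
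$N_{\Z}(x)$ atoms are nonzero. The number of supports containing a cell equals $N_{\Z}(x)$ for almost every $x$
in that cell.
\end{lemma}

\begin{proof}
Scale $\Z$ so that the largest eigenvalue of the form is $1$. Then $\|z_j\|_{B,h}^2\le Q(z_j)\le1$. Let
$\boldsymbol\theta(v)$ be the parameter of least Euclidean norm representing $v$. It is linear in $v$ and
orthogonal to the kernel of the form, so $\|\boldsymbol\theta(v)\|_2^2\le\kappa Q(v)$. For $v$ as in the
statement,
\[
\sum_j\|\theta_j(v)z_j\|_{B,h}^2\le\gamma\kappa\|v\|_{B,h}^2 .
\]
Restrict each $z_j$ to $J_0$, which does not increase its energy. Split it into atoms along the maximal runs of
nodes where it is nonzero, and give each atom the coefficient $\theta_j(v)$. No cell meets two runs of the same
$z_j$, so the energies of its atoms add up to that of the restriction. This proves \eqref{eq:stable}. The counts
at nodes are unchanged. The counts on cells follow because a nonzero affine function has at most one zero.
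\end{proof}

\begin{lemma}[Properties of leverage]\label{lem:lev}
In any interval system, the following hold.
\begin{enumerate}[(i)]
\item If $J_1,\dots,J_k\subset J$ are grid intervals with disjoint interiors, then
$\sum_i\tau(S,J_i)\le\tau(S,J)$.
\item $\tau(\emptyset,J)=0$, and $0\le\tau(S\cup\{j\},J)\le\tau(S,J)+1$.
\item If $\tau(S,J)\le1/2$, then every $v\in X_J$ agrees on $J$ with the sum of an $S$-expansion whose cost on
$[0,M]$ is at most $2\Gamma E(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $T:V\to\R^S$ be the map $Tv=(a_j(v))_{j\in S}$. For a subspace $U\subset V$ with orthogonal projection
$P_U$, put $\mathbf C_U=TP_UT^*$. These matrices increase with $U$ and add over orthogonal sums. On $X\oplus Y$,
the projection $\Pi$ equals $P_{X\oplus Y}T^*(\mathbf C_X+\mathbf C_Y)^+T$, where $^+$ denotes the pseudoinverse.
With $\mathbf N_\delta=\mathbf C_Y+\delta\mathbf I$, we obtain
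\[
\tau_S(X,Y)=\lim_{\delta\downarrow0}\tr\bigl(\mathbf C_X(\mathbf C_X+\mathbf N_\delta)^{-1}\bigr)
=|S|-\lim_{\delta\downarrow0}\tr\bigl(\mathbf N_\delta(\mathbf C_X+\mathbf N_\delta)^{-1}\bigr).
\]
Inversion reverses the order of positive definite matrices. The first expression therefore shows that
$\tau_S$ is nonincreasing in $Y$, and the second that it is nondecreasing in $X$.

The spaces $X_{J_i}$ are mutually orthogonal subspaces of $X_J$, and
$Y_i:=Y_J\oplus\bigoplus_{l\ne i}X_{J_l}$ is contained in $Y_{J_i}$. The space $X_{J_i}\oplus Y_i$ does not depend
on $i$. Consequently,
\[
\sum_i\tau(S,J_i)\le\sum_i\tau_S(X_{J_i},Y_i)=\tau_S\Bigl(\bigoplus_iX_{J_i},\,Y_J\Bigr)\le\tau(S,J).
\]

(ii) For $S=\emptyset$ we have $\Pi=0$. One further functional increases $\Pi$ by an orthogonal projection of
rank at most one.

(iii) Work in $X\oplus Y$ with $X=X_J$ and $Y=Y_J$. The positive semidefinite operator $P_X\Pi P_X$ has trace at
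most $1/2$. Thus $R=P_X(\mathrm{Id}-\Pi)|_X$ satisfies $R\succeq\frac12\mathrm{Id}$. Put
$\widehat v=(\mathrm{Id}-\Pi)R^{-1}v$. Then $P_X\widehat v=v$, so $\widehat v=v$ on $J$. Moreover
$a_j(\widehat v)=0$ for $j\in S$, and
\[
E(\widehat v)=\langle R^{-1}v,v\rangle\le2E(v).
\]
Apply \eqref{eq:stable} to $\widehat v$.
\end{proof}

\begin{lemma}[Direct consequences of locality]\label{lem:base}
In an $s$-local interval system, the following hold.
\begin{enumerate}[(i)]
\item A free pair $(S,J)$ of level $0$ has $|J|=1$, and a free pair of level $1$ has $|J|\le2$.
\item Let $(S,J)$ be a pair of level $t\ge1$, and let $x\in J$ be at distance at least $1$ from both endpoints.
Then at most $2t$ atoms outside $S$ are nonzero at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(S,J)$ have level $t$. Under condition (a), each cell of $J$ lies in at most $t$ supports outside $S$, which
gives (ii). If the pair is free, Lemma~\ref{lem:lev}(iii) shows that the restrictions of $X_J$ to any cell of $J$
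span at most $t$ dimensions. They span at least one dimension on some cell if $|J|\ge2$, and two if $|J|\ge3$.
This gives (i).

Under condition (b), every atom of $S$ is nonzero at every interior node of $J$. At most $t-1$ other atoms are
therefore nonzero at such a node. The point $x$ is an interior node or lies between two adjacent ones, which
gives (ii). If a free pair has an interior node, Lemma~\ref{lem:lev}(iii) shows that some atom outside $S$ is
nonzero there. Then $t\ge2$, which gives (i).
\end{proof}

\end{document}
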